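# Unimodal Distortions, Optimal Allocations, and the Aggregation of Tail Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In risk sharing, tail parameters add up for the Value-at-Risk (VaR) and aggregate by the maximum for the Expected Shortfall (ES). We ask which other rules occur, and how far the underlying formula for the Range-Value-at-Risk (RVaR) extends. Throughout, losses are bounded and distortion functions are left-continuous. We prove that an inf-convolution of distortion risk measures with unimodal (convex, then concave) distortion functions is, whenever finite, again of this type. Its distortion function is the inf-convolution of the individual ones. For nonnegative allocations the formula always holds, which gives the optimal value for any group of risk-averse and risk-seeking agents. An optimal allocation is explicit if an independent randomization is available. The unimodal class is the largest class of distortion risk measures that contains the coherent ones and is closed under passing to tails and under finite-valued inf-convolutions. Among distortion generators, only RVaR preserves comonotonic additivity against every other one. Finally, if the tail risk measures of one normalized monetary generator, other than the essential supremum, are closed under inf-convolution, then their parameters aggregate by an $\ell_p$-norm. Every $p\in[1,\infty]$ occurs, and we list the distortion generators for each $p$.

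**Key-words:** Risk sharing, tail risk measures, unimodality, Range-Value-at-Risk, non-convex optimization

## 1 Introduction

Agents with risk measures $\rho_1,\dots,\rho_n$ who share a loss $X$ can reduce their total capital to the inf-convolution

$$\mathop{\square}_{i=1}^n\rho_i(X)=\inf\Big\{\sum_{i=1}^n\rho_i(X_i):X_1+\dots+X_n=X\Big\}.\tag{1}$$

Without convexity, this quantity is rarely known. A central exception is the formula of Embrechts et al. (2018),

$$\mathop{\square}_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}=\mathrm{RVaR}_{\alpha,\beta},\qquad \alpha=\sum_{i=1}^n\alpha_i,\quad\beta=\max_i\beta_i.\tag{2}$$

Liu et al. (2022) showed that part of (2) survives for general monetary tail risk measures. The sum of the tail parameters is a tail parameter of (1), and so is their maximum if the agents respect convex order. They also solved (1) for VaR and an arbitrary monetary tail risk measure, and they noted that the sum is not the best tail parameter in (2). These results lead to four questions.

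1. RVaR weights the quantile levels uniformly over an interval. For which other weights is there a formula like (2), and what is then the exact tail parameter?
2. Suppose that all agents use tail risk measures with one generator, and that their inf-convolution has this generator too. Can the parameters aggregate by a rule other than the sum or the maximum?
3. Is there a largest class of distortion risk measures that contains the coherent ones and is preserved by risk sharing and by passing to tails?
4. The inf-convolution of VaR and any tail distortion risk measure is a distortion risk measure. Which other risk measures have this property?

Theorems 1–4 answer these questions, in this order, for bounded losses and left-continuous distortion functions. The main formula is

$$\mathop{\square}_{i=1}^n\rho_{h_i}=\rho_h,\qquad h(u)=\min\Big\{\sum_{i=1}^nh_i(u_i):u_i\geqslant0,\ \sum_{i=1}^nu_i=u\Big\}.\tag{3}$$

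It holds whenever each $h_i$ is unimodal and $h(1)=1$. For nonnegative allocations, the condition $h(1)=1$ is not needed. The aggregation rules in the second question are exactly the $\ell_p$-norms, and the class in the third is the unimodal one. The answer to the fourth, at the level of generators, is the RVaR family.

Formula (3) is known in several separate cases:

- concave $h_i$ (see Jouini et al. (2008));
- RVaR, by (2);
- functions that vanish up to some level and are concave beyond it (Weber (2018));
- continuous convex $h_i$ with nonnegative allocations (Ghossoub et al. (2024, Theorem 3)).

All these functions are unimodal. The case of VaR and an arbitrary distortion risk measure is due to Wang and Wei (2020, Theorem 5.3).

The closest work is Ghossoub et al. (2025), who ask when (3) holds and show that it can fail. They reduce a market of risk-averse and risk-seeking agents to one agent of each kind. With nonnegative allocations, they solve this problem for certain piecewise-linear distortion functions and for Bernoulli-type losses; Ghossoub et al. (2026) study related Pareto frontiers. Theorem 1 gives the value for all bounded losses. It also covers agents who are neither risk-averse nor risk-seeking, such as users of a VaR smoothed by a unimodal kernel. It does not need the assumption of Ghossoub et al. (2025) that the minimizers in (3) increase with $u$. That assumption fails already in Example 2 below.

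Section 2 fixes the setting, Sections 3–6 treat the four questions, and Section 7 concludes. Lemmas and the corollary are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The probability space $(\Omega,\mathcal F,\mathbb P)$ is atomless. Losses belong to $L^\infty$, and $L^\infty_+$ is its nonnegative cone. Write $S_X(x)=\mathbb P(X>x)$ and $\mathrm{VaR}_u(X)=\inf\{x:S_X(x)\leqslant u\}$. Let $V_X$ be uniform on $[0,1]$ with $X=\mathrm{VaR}_{V_X}(X)$, so that $\{X>x\}=\{V_X<S_X(x)\}$ almost surely. A risk measure is *monetary* if it is monotone and translation-invariant, and *normalized* if $\rho(0)=0$. Monotonicity of functions is meant in the weak sense.

### 2.2 Distortion risk measures

Let $\mathcal H_0$ be the set of increasing, left-continuous functions $h:[0,\infty)\to[0,1]$ with $h(0)=0$. Such functions are lower semicontinuous. Let $\mathcal H=\{h\in\mathcal H_0:h(1)=1\}$, and put

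$$\rho_h(X)=\int_0^\infty h(S_X(x))\,\mathrm dx+\int_{-\infty}^0\big(h(S_X(x))-h(1)\big)\,\mathrm dx.$$

For $h\in\mathcal H$, we call $\rho_h$ a *distortion risk measure*. It is subadditive, and hence coherent, exactly when $h$ is concave (Wang et al. (2020, Theorem 3)). The risk measure $\mathrm{RVaR}_{\alpha,\beta}$ corresponds to $\psi_{\alpha,\beta}(u)=\min\{(u-\alpha)_+/\beta,1\}$, with $\psi_{\alpha,0}(u)=\mathbb 1_{\{u>\alpha\}}$. Thus $\mathrm{VaR}_\alpha=\mathrm{RVaR}_{\alpha,0}$ and $\mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}$.

We use comonotonic additivity in its integral form. Let $(C_x)$ be a measurable family of events, totally ordered by inclusion and empty for large $x$. The survival function of $\int_0^\infty\mathbb 1_{C_x}\,\mathrm dx$ is the decreasing rearrangement of $x\mapsto\mathbb P(C_x)$, so

$$\rho_h\Big(\int_0^\infty\mathbb 1_{C_x}\,\mathrm dx\Big)=\int_0^\infty h(\mathbb P(C_x))\,\mathrm dx.\tag{4}$$

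**Definition 1.** A function $h\in\mathcal H_0$ is *unimodal* if it is convex on $[0,a]$ and concave on $[a,\infty)$ for some $a\geqslant0$, called a *mode*. A jump immediately to the right of $a$ is allowed.

For $h\in\mathcal H$, this says that the weight $\mathrm dh$ on quantile levels is a unimodal distribution.

### 2.3 Tail risk measures

For $\varepsilon\in(0,1]$, let $X_\varepsilon$ have survival function $\min\{S_X/\varepsilon,1\}$. A law-invariant risk measure $\rho$ *generates* the $\varepsilon$-tail risk measure $T_\varepsilon\rho(X)=\rho(X_\varepsilon)$ (Liu and Wang (2021)). We have $T_sT_t=T_{st}$ and $T_\varepsilon\rho_h=\rho_{T_\varepsilon h}$, where $T_\varepsilon h(u)=h(u/\varepsilon)$. For $h\in\mathcal H$, the infimum of the tail parameters of $\rho_h$ is

$$\tau(h)=\sup\{u:h(u)<1\}.$$

### 2.4 Inf-convolution

An allocation attaining (1) is *optimal*. For $X\in L^\infty_+$, we write $\square^+$ for the infimum over nonnegative allocations. For $h_i\in\mathcal H_0$, the function $h$ in (3) is denoted by $\square_{i=1}^nh_i$, and it belongs to $\mathcal H_0$. A minimizer in (3) is an *optimal split* of $u$.

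**Lemma 1.** *Let $g,h\in\mathcal H$ with $\tau(g)+\tau(h)<1$, and let $k=g\square h$.*

*(a) We have $k\in\mathcal H$, and $\rho_g\square\rho_h=\rho_g\square^+\rho_h$ on $L^\infty_+$.*

*(b) The risk measure $\rho_g\square\rho_h$ is comonotonic additive if and only if it equals $\rho_k$.*

*(c) Suppose that $\rho_g\square\rho_h=\rho_k$. If $w_\pm,v_\pm\geqslant0$, $w_++v_+\leqslant1$ and $0\leqslant e\leqslant\min\{w_+-w_-,v_+-v_-\}$, then*

$$k(w_-+v_-+e)+k(w_++v_+-e)\leqslant g(w_-)+g(w_+)+h(v_-)+h(v_+).\tag{5}$$

For $\alpha,\beta\geqslant0$ and $Y\in L^\infty_+$, put $R_{\alpha,\beta}(Y)=\int_0^\infty\min\{(S_Y(y)-\alpha)_+,\beta\}\,\mathrm dy$. This equals $\beta\,\mathrm{RVaR}_{\alpha,\beta}(Y)$ when $\beta>0$ and $\alpha+\beta\leqslant1$. Inequality (7) below is the RVaR inequality of Embrechts et al. (2018), in a form that allows levels above one.

**Lemma 2.** *For $Y,X_1,\dots,X_n\in L^\infty_+$,*

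$$R_{\alpha,\beta}(Y)=\min\big\{\beta m+\mathbb E[(Y-m)_+\mathbb 1_{A^c}]:m\geqslant0,\ \mathbb P(A)\leqslant\alpha\big\},\tag{6}$$

$$R_{\sum_j\alpha_j,\,\beta}\Big(\sum_jX_j\Big)\leqslant\sum_jR_{\alpha_j,\beta}(X_j).\tag{7}$$

## 3 Inf-convolution of unimodal distortion risk measures

In this section, $n\geqslant2$, the functions $h_1,\dots,h_n\in\mathcal H_0$ are unimodal with modes $a_1,\dots,a_n$, and $h=\square_{j=1}^nh_j$. We first describe the optimal splits, and then turn them into allocations.

Put $a=\sum_ja_j$. The convex parts of the $h_j$ define the continuous convex function

$$G(r)=\min\Big\{\sum_jh_j(u_j):0\leqslant u_j\leqslant a_j,\ \sum_ju_j=r\Big\},\qquad r\in[0,a].$$

This minimum is found by equating slopes. For $\lambda\geqslant0$, let $[s_j(\lambda),\bar s_j(\lambda)]$ be the set of minimizers of $h_j(u)-\lambda u$ on $[0,a_j]$, and use $\{a_j\}$ for $\lambda=\infty$. With $s=\sum_js_j$ and $\bar s=\sum_j\bar s_j$, the intervals $[s(\lambda),\bar s(\lambda)]$ increase with $\lambda$ and cover $[0,a]$. Let $\pi_j$ map each of them affinely and increasingly onto $[s_j(\lambda),\bar s_j(\lambda)]$. Then the $\pi_j$ are increasing and

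$$\sum_j\pi_j(r)=r,\qquad\sum_jh_j(\pi_j(r))=G(r),\qquad\pi_j\circ s=s_j.$$

In particular, each $\pi_j$ is 1-Lipschitz. Finally, let $d=\sup\{u\in[0,a]:h(u)=G(u)\}$.

**Lemma 3.** *The function $h$ equals $G$ on $[0,d]$ and is concave on $[d,\infty)$, so it is unimodal. There are Borel maps $r:[0,\infty)\to[0,d]$ and $i:[0,\infty)\to\{1,\dots,n\}$ such that*

$$u_j=\pi_j(r(u))+(u-r(u))\mathbb 1_{\{i(u)=j\}},\qquad j=1,\dots,n,\tag{8}$$

*is an optimal split of $u$. For $u\leqslant d$, we have $r(u)=u$. For $u>d$, we have $r(u)=s(\lambda(u))$ for a supergradient $\lambda(u)$ of $h$ at $u$. In particular, $r$ is decreasing on $(d,\infty)$.*

**Theorem 1.** *Let $h_1,\dots,h_n\in\mathcal H_0$ be unimodal, and let $h=\square_{j=1}^nh_j$.*

*(i) For every $X\in L^\infty_+$, we have $\square^+_{j}\,\rho_{h_j}(X)=\rho_h(X)$.*

*(ii) Suppose that $X\in L^\infty_+$ and that some uniform random variable is independent of $X$. Choose $V=V_X$ and a label $J\in\{1,\dots,n\}$ with $\mathbb P(J=j\mid V)=\pi_j'(V)$ on $\{V<d\}$. Then the value in (i) is attained by*

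$$X_j=\int_0^\infty\mathbb 1_{B_j(S_X(x))}\,\mathrm dx,\qquad B_j(u)=\{V<r(u),\,J=j\}\cup\{r(u)\leqslant V<u,\ i(u)=j\}.\tag{9}$$

*(iii) Suppose that $h_1,\dots,h_n\in\mathcal H$. On $L^\infty$, the inf-convolution $\square_j\,\rho_{h_j}$ equals $\rho_h$ if $h(1)=1$, and it equals $-\infty$ otherwise. The first case holds whenever $\sum_j\tau(h_j)<1$.*

*Proof.* **Step 1: the upper bound.** The events $B_1(u),\dots,B_n(u)$ partition $\{V<u\}$, and their probabilities form the split (8). Hence (9) is a nonnegative allocation of $X$.

For fixed $j$, the events $B_j(u)$ are totally ordered by inclusion. Indeed, if $u\leqslant d$ or $i(u)\ne j$, then $B_j(u)=\{V<r(u),J=j\}$. These events form a chain inside $\{V<d,J=j\}$. For the remaining $u$,

$$B_j(u)=\{V<u\}\setminus\{V<r(u),\,J\neq j\}.$$

This event contains $\{V<d,J=j\}$, and it increases with $u$ because $r$ decreases. By (4) and Lemma 3, $\sum_j\rho_{h_j}(X_j)=\rho_h(X)$.

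For general $X\in L^\infty_+$ and $\eta>0$, take a simple random variable $X'$ with $X\leqslant X'\leqslant X+\eta$. Some uniform random variable is independent of $X'$. Multiplying the allocation (9) of $X'$ by $X/X'$, with $0/0=0$, gives an allocation of $X$ that costs at most $\rho_h(X)+\eta$.

**Step 2: reduction of the lower bound to Lipschitz functions.** We must show that

$$\rho_h\Big(\sum_jX_j\Big)\leqslant\sum_j\rho_{h_j}(X_j),\qquad X_1,\dots,X_n\in L^\infty_+.\tag{10}$$

Let $\ell_L=\psi_{0,1/L}$. The functions $h_j\square\ell_L\leqslant h_j$ are Lipschitz, and they are unimodal by Lemma 3. Their inf-convolution is $h\square\ell_L$, which increases to $h$ as $L\to\infty$ by left-continuity. We may therefore assume that all $h_j$ and $h$ are Lipschitz.

**Step 3: decomposition into RVaRs.** As in Khintchine's representation of unimodal laws (see Dharmadhikari and Joag-Dev (1988)), we slice $h'$ horizontally. For $\lambda>0$, put

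$$\alpha(\lambda)=s(\lambda)\wedge d,\qquad\gamma(\lambda)=d+\big|\{u>d:h'(u)\geqslant\lambda\}\big|,\qquad\beta=\gamma-\alpha,$$

and let $\phi_\lambda(z)=\min\{z_+,\beta(\lambda)\}$. Note that $\alpha$ increases and $\gamma$ decreases. Convexity gives $h_j(v)=\int_0^\infty(v-s_j(\lambda))_+\,\mathrm d\lambda$ on $[0,a_j]$, so

$$h_j(\pi_j(r))=\int_0^\infty\big(\pi_j(r)-\pi_j(\alpha(\lambda))\big)_+\,\mathrm d\lambda,\qquad r\in[0,d].\tag{11}$$

Summing (11) over $j$ describes $h$ on $[0,d]$. For $u>d$, concavity gives $h(u)-h(d)=\int_0^\infty(u\wedge\gamma(\lambda)-d)\,\mathrm d\lambda$. Thus, for all $u\geqslant 0$,

$$h(u)=\int_0^\infty\phi_\lambda(u-\alpha(\lambda))\,\mathrm d\lambda.$$

Define

$$k_j(v)=\int_0^\infty\phi_\lambda\big(v-\pi_j(\alpha(\lambda))\big)\,\mathrm d\lambda.$$

Apply (7) with $\alpha_j=\pi_j(\alpha(\lambda))$ and $\beta=\beta(\lambda)$, and integrate over $\lambda$. This gives $\rho_h(\sum_jX_j)\leqslant\sum_j\rho_{k_j}(X_j)$. It remains to prove that $k_j\leqslant h_j$.

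**Step 4: the comparison $k_j\leqslant h_j$.** For $v\leqslant\pi_j(d)$, the comparison follows from (11). Fix $v>\pi_j(d)$, and let $Q=\sum_{l\ne j}\pi_l$. Let $r$ be the largest number in $[0,d]$ such that

$$v+Q(r)\leqslant\gamma(\lambda)\quad\text{whenever }\alpha(\lambda)<r.$$

It exists because $0$ qualifies and $Q$ is continuous. Put $u=v+Q(r)$.

We claim that $u\geqslant\gamma(\lambda)$ whenever $\alpha(\lambda)>r$. For $r'\in(r,\alpha(\lambda))$, maximality of $r$ gives $\lambda'$ with $\alpha(\lambda')<r'$ and $v+Q(r')>\gamma(\lambda')$. Then $\lambda'<\lambda$, so $v+Q(r')>\gamma(\lambda)$. Letting $r'\downarrow r$ proves the claim.

Write $\alpha=\alpha(\lambda)$, and note that $u-\alpha=(v-\pi_j(\alpha))+(Q(r)-Q(\alpha))$. We have

$$\phi_\lambda(u-\alpha)\geqslant\phi_\lambda(v-\pi_j(\alpha))+(Q(r)-Q(\alpha))_+.\tag{12}$$

Indeed, if $\alpha<r$, both summands of $u-\alpha$ are nonnegative and their sum is at most $\beta(\lambda)$, so equality holds. The case $\alpha=r$ is immediate. If $\alpha>r$, the left side is $\beta(\lambda)$ by the claim, and the last term vanishes.

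Integrating (12) and using (11), we obtain

$$k_j(v)+\sum_{l\ne j}h_l(\pi_l(r))\leqslant h(u)\leqslant h_j(v)+\sum_{l\ne j}h_l(\pi_l(r)),$$

where the second inequality is the definition of $h$. Hence $k_j\leqslant h_j$, which proves (10), (i) and (ii).

**Step 5: signed allocations.** Every bounded allocation becomes nonnegative after adding constants. By (i),

$$\mathop\square_j\rho_{h_j}(X)=\inf_{c\geqslant\|X\|_\infty}\{\rho_h(X+c)-c\}=\rho_h(X)+\inf_{c\geqslant\|X\|_\infty}c\,(h(1)-1).$$

If $\sum_j\tau(h_j)<1$, every split of $1$ has some $u_j>\tau(h_j)$, so $h(1)=1$. ∎

*Remark 1.* In (9), a layer that is hit with probability $u$ is paid by a lottery winner in the far tail $\{V<r(u)\}$, and by the agent $i(u)$ otherwise. This combines the jackpot allocations of risk-seeking agents with the layer contracts of risk-averse ones. Since $\mathcal H_0$ is closed under multiplication by weights in $[0,1]$, parts (i) and (ii) also cover weighted sums. For two agents, the finiteness criterion in (iii) is Theorem 2 of Ghossoub et al. (2025).

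**Example 1.** Let $q\geqslant1$, $1/p+1/q=1$ and $h_j=(\psi_{\alpha_j,\beta_j})^q$, where $\beta_j>0$ and $\sum_j(\alpha_j+\beta_j)<1$. Hölder's inequality gives $h=(\psi_{\alpha,\beta})^q$ with

$$\alpha=\sum_j\alpha_j,\qquad\beta=\|(\beta_1,\dots,\beta_n)\|_p.$$

For $q=1$, Theorem 1 is formula (2).

**Example 2.** Let $0<\eta<\varepsilon$ and $\eta+\varepsilon<1$. Agent 1 uses the expected maximum of two independent draws from the $\varepsilon$-tail, and agent 2 uses the expected minimum of two from the $\eta$-tail. Thus $h_1(u)=1-(1-u/\varepsilon)_+^2$ and $h_2(u)=\min\{u^2/\eta^2,1\}$. A direct calculation gives $d=\eta^2/\varepsilon$ and, for $d\leqslant u\leqslant\varepsilon$,

$$h(u)=1-\frac{(\varepsilon-u)^2}{\varepsilon^2-\eta^2},\qquad r(u)=\frac{\eta^2(\varepsilon-u)}{\varepsilon^2-\eta^2}.$$

So $\mathrm dh$ is the triangular distribution on $[0,\varepsilon]$ with mode $d$. Agent 1 pays $X$ on $\{V\geqslant d\}$, and pays $\mathrm{VaR}_{\varepsilon-V(\varepsilon^2-\eta^2)/\eta^2}(X)$ on $\{V<d\}$. In the far tail, this payment decreases as the total loss grows.

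Theorem 1 also decides when the bound in Theorem 3 of Liu et al. (2022) is sharp within the unimodal class.

**Corollary 1.** *Let $h_1,\dots,h_n\in\mathcal H$ be unimodal, and suppose that $\tau_j=\tau(h_j)$ satisfy $\sum_j\tau_j<1$. The infimum of the tail parameters of $\square_j\,\rho_{h_j}$ is*

$$\sup\Big\{\sum_ju_j:\sum_jh_j(u_j)<1\Big\}.$$

*It equals $\sum_j\tau_j$ if and only if $\sum_jh_j(\tau_j)\leqslant1$. In particular, it is strictly smaller if at least two of the $h_j$ are continuous.*

## 4 Aggregation of tail parameters

We now consider agents with a common generator, which need not be a distortion risk measure. Call a normalized, law-invariant, monetary risk measure $\rho$ *stable* if, for all $s,t>0$ with $s+t<1$, there is $s\oplus t\in(0,1]$ such that

$$T_s\rho\,\square\,T_t\rho=T_{s\oplus t}\rho.$$

For a monotone tail risk measure, $T_\lambda$ takes the worst case over all models with likelihood ratio at most $1/\lambda$ (Liu et al. (2022, Proposition 2)). Stability thus says that agents who differ only in their degree of model uncertainty are represented by an agent of the same kind.

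**Theorem 2.** *(i) If $\rho\neq\text{ess-sup}$ is stable, then there is $p\in[1,\infty]$ such that $s\oplus t=\|(s,t)\|_p$.*

*(ii) Let $h\in\mathcal H$ with $\rho_h\ne\text{ess-sup}$. Then $\rho_h$ is stable with index $p$ if and only if one of the following holds:*

- *$p=1$, and $\rho_h=\mathrm{VaR}_c$ for some $c\in(0,1)$;*
- *$1<p<\infty$, and $h(u)=\min\{(u/c)^q,1\}$ for some $c\in(0,1]$, where $1/p+1/q=1$;*
- *$p=\infty$, and $h$ is concave.*

*Proof.* (i) The map $\varepsilon\mapsto T_\varepsilon\rho$ is decreasing, and it is injective. Indeed, every bounded law is an $\varepsilon$-tail, so $T_\varepsilon\rho=T_{\lambda\varepsilon}\rho$ with $\lambda<1$ implies $\rho=T_\lambda\rho$. Iteration then gives $\rho=\text{ess-sup}$. Consequently $\oplus$ is well defined, commutative and increasing, and $s\oplus t\geqslant s\vee t$.

We next show that $\oplus$ is homogeneous. We have

$$T_s\rho\,\square\,T_t\rho(X)=\inf\{m+T_s\rho(Y)+T_t\rho(Z)\},\tag{13}$$

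where the infimum is over $m\in\mathbb R$ and $Y,Z\in L^\infty_+$ with

$$S_Y(0)\leqslant s,\qquad S_Z(0)\leqslant t,\qquad S_{Y+Z}(x)\geqslant S_X(m+x)\ \text{ for all }x\geqslant0.$$

The inequality "$\leqslant$" holds because the left side of (13) is monotone and law-invariant. For "$\geqslant$", take an allocation $(X_1,X_2)$. Put $m_1=\mathrm{VaR}_s(X_1)$ and $m_2=\mathrm{VaR}_t(X_2)$, and use $m=m_1+m_2$, $Y=(X_1-m_1)_+$ and $Z=(X_2-m_2)_+$.

Fix $\lambda\in(0,1)$, and multiply the law of $(Y,Z)$ outside the origin by $\lambda$. Since $S_{Y+Z}(0)\leqslant s+t<1$, this maps the feasible laws for $(s,t,X_\lambda)$ bijectively onto those for $(\lambda s,\lambda t,X)$. It preserves the objective, so $(\lambda s)\oplus(\lambda t)=\lambda(s\oplus t)$. Extend $\oplus$ to $(0,\infty)^2$ by homogeneity. It is associative, because inf-convolution is.

We conclude by the argument of Bohnenblust (1940). The $N$-fold sums $c_N=1\oplus\dots\oplus1$ are increasing and satisfy $c_{MN}=c_Mc_N$. Hence $c_N=N^{1/p}$ for some $p\in(0,\infty]$. If $p=\infty$, then $s\oplus t\leqslant c_2(s\vee t)=s\vee t$. Otherwise $M^{1/p}\oplus N^{1/p}=(M+N)^{1/p}$, and homogeneity and monotonicity give $s\oplus t=(s^p+t^p)^{1/p}$.

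Suppose that $p<1$, and put $\varepsilon=1/(4c_N)$. Since $T_\varepsilon\rho\geqslant\mathrm{VaR}_\varepsilon$, formula (2) gives $T_{1/4}\rho\geqslant\mathrm{VaR}_{N\varepsilon}$. As $N\varepsilon\to0$, we get $T_{1/4}\rho=\text{ess-sup}=T_{1/8}\rho$, contradicting injectivity.

(ii) The listed functions are unimodal and satisfy $T_sh\square T_th=T_{\|(s,t)\|_p}h$. They are stable by Theorem 1.

Conversely, let $\rho_h$ be stable with index $p$. If $p=\infty$, then $T_s\rho_h$ is subadditive for $s<1/2$, so $h$ is concave. Let $p<\infty$. Lemma 1(b) and homogeneity give, for all $s,t>0$ and $z\geqslant0$,

$$h(z)=\min\big\{h(x)+h(y):x,y\geqslant0,\ sx+ty=\|(s,t)\|_p\,z\big\}.\tag{14}$$

Call $z$ a *last point* if $h(z')>h(z)$ for all $z'>z$. By left-continuity, every value of $h$ below one is taken at a last point.

If $p=1$ and $z$ is a last point, a minimizer in (14) has $x,y\leqslant z$, and therefore $x=y=z$. Thus $h(z)=0$. So $h$ takes only the values $0$ and $1$, and $\rho_h$ is a VaR.

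If $1<p<\infty$, choosing $(s,t)=(x^{q-1},y^{q-1})$ in (14) shows that $f(\zeta)=h(\zeta^{1/q})$ is subadditive. Let $z$ be a last point, and let $(x,y)$ be a minimizer in (14). Then $h(\|(x,y)\|_q)\leqslant h(z)$, so $\|(x,y)\|_q\leqslant z$. Equality must hold in Hölder's inequality, so $(x^q,y^q)$ is proportional to $(s^p,t^p)$ and has sum $\zeta=z^q$. Since $s/t$ is arbitrary,

$$f(\zeta)=f(\xi)+f(\zeta-\xi),\qquad0\leqslant\xi\leqslant\zeta.$$

If $f(\xi)=f(\zeta)$ for some $\xi<\zeta$, then $f(\zeta-\xi)=0$, and subadditivity gives $f\equiv0$. This is impossible, so every point of $\{h<1\}$ is a last point. Hence $f$ is additive, and thus linear, on $\{f<1\}$. This interval has positive length because $\rho_h\ne\text{ess-sup}$. Subadditivity and $f(0+)=0$ exclude a jump at its end, which gives the stated form of $h$. ∎

*Remark 2.* For integer $q$ and $c=1$, the stable generator is the expected minimum of $q$ independent copies of the loss. Two copies give the rule $\sqrt{s^2+t^2}$. One copy gives ES and the maximum, and the limit $q\to\infty$ gives VaR and the sum.

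## 5 Necessity of unimodality

In this section we prove a converse to Theorem 1. Call $g,h\in\mathcal H$ *compatible* if $T_s\rho_g\,\square\,T_t\rho_h$ is comonotonic additive for all $s,t>0$ with $s+t<1$.

**Theorem 3.** *For $h\in\mathcal H$, the following are equivalent.*

*(i) $h$ is unimodal.*

*(ii) $h$ is compatible with every unimodal $g\in\mathcal H$.*

*(iii) $h$ is compatible with the distortion function of $\theta\,\text{ess-sup}+(1-\theta)\mathbb E$ for every $\theta\in(0,1)$.*

*Consequently, the unimodal class is the largest subclass of $\{\rho_h:h\in\mathcal H\}$ that contains the coherent members and is closed under all $T_\varepsilon$ and all finite-valued inf-convolutions.*

*Proof.* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. The last statement follows from Theorem 1, Lemma 3 and (iii)⇒(i), because the risk measures in (iii) are coherent.

Suppose that $h$ is not unimodal. Weak limits of unimodal distributions are unimodal, so some piecewise-linear interpolation of $h$ is not unimodal. It has a run of slopes that are smaller than both neighbouring slopes. Hence there are $\lambda>0$ and $x_0<x_1<x_2<x_3$ such that $F(u)=h(u)-\lambda u$ satisfies

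$$F(x_0)<F(x_1),\qquad F(x_1)>F(x_2),\qquad F(x_2)<F(x_3).$$

Replacing $h$ by $T_th$ with small $t$, we may assume that $\tau(h)<1/2$ and $\lambda>2$.

Put $M(u)=\min_{[0,u]}F$. Let $v<x_1$ attain $M(x_1)$, and let $y$ be the largest minimizer of $F$ on $[x_1,x_3]$. Then $x_1<y<x_3$. Also $h(y)<h(x_3)$, so $y<1/2$. Since $M(y)=M(x_1)\wedge F(y)$, we can choose $\theta$ with

$$0\leqslant F(y)-M(y)<\theta<F(x_1)-M(x_1)<1.$$

Let $g(w)=\min\{\theta+\lambda w,1\}$ for $w>0$, and $g(0)=0$. This is the generator in (iii) after applying $T_{(1-\theta)/\lambda}$. For $k=g\square h$, we have

$$K(u):=k(u)-\lambda u=\min\{F(u),\theta+M(u)\}.$$

Suppose that (iii) holds, so that $\rho_g\square\rho_h=\rho_k$. Apply (5) with $(w_-,w_+,v_-,v_+)=(0,x_1-v,v,y)$ and $e=x_1-v-\delta$. For small $\delta>0$, this gives

$$K(x_1-\delta)+K(y+\delta)\leqslant\theta+M(x_1)+F(y).\tag{15}$$

By left-continuity, $F(x_1-\delta)>\theta+M(x_1)$ for small $\delta$. As $M$ is decreasing, $K(x_1-\delta)\geqslant\theta+M(x_1)$. By the choice of $y$, we have $F(y+\delta)>F(y)$ and $\theta+M(y+\delta)=\theta+M(y)>F(y)$. Hence $K(y+\delta)>F(y)$. These two bounds contradict (15). ∎

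## 6 Inf-convolution of RVaR and another distortion risk measure

We now let one agent have an arbitrary distortion function. Part (i) below extends Theorem 5.3 of Wang and Wei (2020) from VaR to RVaR. Part (ii) shows that the extension stops there.

**Theorem 4.** *(i) Let $h\in\mathcal H$ and $\alpha,\beta\geqslant0$ with $\alpha+\beta+\tau(h)<1$. Then $\mathrm{RVaR}_{\alpha,\beta}\square\rho_h=\rho_k$, where $k=\psi_{\alpha,\beta}\square h$. Every $X\in L^\infty$ has an optimal allocation.*

*(ii) A function $g\in\mathcal H$ is compatible with every $h\in\mathcal H$ if and only if $\rho_g=\mathrm{RVaR}_{\alpha,\beta}$ for some $\alpha,\beta\geqslant0$.*

*Proof.* (i) The case $\beta=0$ is Theorem 2 of Liu et al. (2022), or is trivial if also $\alpha=0$. Let $\beta>0$. By translation we may assume $X\geqslant0$, and by Lemma 1(a) it suffices to consider nonnegative allocations $(Y,Z)$.

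Take $(m,A)$ attaining (6) for $Y$, and put $Z'=Z+m$. Then

$$\begin{aligned}\mathrm{RVaR}_{\alpha,\beta}(Y)+\rho_h(Z)&=\rho_h(Z')+\frac1\beta\int_0^\infty\mathbb P\big(\{Z'\leqslant x<X\}\setminus A\big)\,\mathrm dx\\&\geqslant\int_0^\infty\Big(h(S_{Z'}(x))+\frac{(S_X(x)-S_{Z'}(x)-\alpha)_+}{\beta}\Big)\mathrm dx\geqslant\rho_k(X).\end{aligned}$$

For the reverse inequality, let $v(u)$ be the largest minimizer of $h(v)-v/\beta$ on $[0,(u-\alpha)_+]$. Then $k(u)=h(v(u))+((u-\alpha)_+-v(u))/\beta$. Define

$$Z=\int_0^\infty\mathbb 1_{\{\alpha\leqslant V_X<\alpha+v(S_X(x))\}}\,\mathrm dx,$$

so that $0\leqslant Z\leqslant X$. Apply (4) to $Z$, and apply (6) to $X-Z$ with $m=0$ and $A=\{V_X<\alpha\}$. The allocation $(X-Z,Z)$ costs at most $\rho_k(X)$.

(ii) Sufficiency follows from (i). Conversely, let $g$ be compatible with every $h$. By Theorem 3, $g$ is unimodal. Replacing $g$ by $T_sg$, we may assume that $\tau(g)<1/4$ and that $\rho_g\square\rho_h$ is comonotonic additive whenever $\tau(h)<1/2$. Let $a_0=\sup\{u:g(u)=0\}$.

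For $\theta\in(0,1)$ and $b\in(0,1/2)$, we use the partner $\theta\,\text{ess-sup}+(1-\theta)\mathrm{VaR}_b$. Its distortion function $h$ satisfies

$$k(u):=g\square h(u)=\min\{g(u),\ \theta+g((u-b)_+)\}.\tag{16}$$

**Step 1: if $g$ is convex on $[0,a]$ with $a>a_0$, then it is affine on $[a_0,a]$.** This step uses only that $\tau(g)<1/2$ and that $\rho_g\square\rho_h=\rho_k$ for these partners.

Suppose that $g$ is not affine on any neighbourhood of some $\kappa\in(a_0,a)$. Choose $b$ with $a_0<\kappa-b$ and $\kappa+2b<a$. The function $\Delta(u)=g(u)-g(u-b)$ is continuous and increasing on $[b,a]$, and $\Delta(\kappa)<\Delta(\kappa+b)$. Choose $\kappa<u_1<u_2<\kappa+b$ and $\theta$ with $\Delta(u_1)<\theta<\Delta(u_2)$, and let $u_3=\kappa+2b$.

The function $g$ is strictly increasing and below one on $[a_0,u_3]$. So each $u_j$ has a unique optimal split, in which the first agent receives

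$$w_1=u_1,\qquad w_2=u_2-b,\qquad w_3=u_3-b.$$

Note that $w_2<\kappa<\min\{w_1,w_3\}$. Let $X=\sum_{j=1}^3\mathbb 1_{A_j}$, where $A_1\subset A_2\subset A_3$ and $\mathbb P(A_j)=u_j$.

As $g$ is convex on $[0,u_3]$, the functional $\rho_g$ is a minimum of linear functionals on the losses supported in $A_3$. It is therefore concave and superadditive there. For $0\leqslant Z\leqslant X$, the roundings $Z^t=\lceil Z-t\rceil$, $t\in(0,1)$, lie between $0$ and $X$ and average to $Z$. They satisfy

$$\int_0^1\rho_h(Z^t)\,\mathrm dt=\rho_h(Z),\qquad\int_0^1\rho_g(X-Z^t)\,\mathrm dt\leqslant\rho_g(X-Z).$$

Hence it suffices to consider nonnegative integer-valued allocations. Their cost is a lower semicontinuous function of finitely many probabilities, so one of them, $(Y,Z)$, is optimal. It costs $\rho_k(X)=\sum_jk(u_j)$.

Put $E_j=A_j\setminus\{Z\geqslant4-j\}$. Then $Y=\sum_j\mathbb 1_{E_j}$ and $E_1\cap E_3\subset E_2$. By superadditivity,

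$$\rho_g(Y)+\rho_h(Z)\geqslant\sum_j\big(g(\mathbb P(E_j))+h(u_j-\mathbb P(E_j))\big)\geqslant\sum_jk(u_j).$$

Equality forces $\mathbb P(E_j)=w_j$ and $\rho_g(Y)=\sum_jg(w_j)$. However, $e=\mathbb P(E_1\cap E_3)\leqslant w_2<\kappa$, and $g$ is not affine near $\kappa$. Therefore

$$\rho_g(Y)\geqslant g(w_2)+\rho_g(\mathbb 1_{E_1}+\mathbb 1_{E_3})=g(w_2)+g(e)+g(w_1+w_3-e)>\sum_jg(w_j),$$

a contradiction.

**Step 2: $g$ is concave on $[a_0,\infty)$.** Let $a$ be a mode. The claim is clear if $a\leqslant a_0$. Otherwise, Step 1 shows that $g$ is affine on $[a_0,a]$, say with slope $\sigma$.

If the claim fails, there are $L>\sigma$ and $\eta>0$ with $g(a+t)\geqslant g(a)+Lt$ for $t\in[0,\eta]$. Applying a further $T_s$, we may assume that $L>4$. The function $\tilde g=g\square\psi_{0,1/L}$ equals $g$ on $[0,a]$ and has slope $L$ on $[a,a+\eta]$. So it is convex on $[0,a+\eta]$, but not affine on $[a_0,a+\eta]$. On the other hand, $\tau(\tilde g)<1/2$, and by (i),

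$$\rho_{\tilde g}\square\rho_h=\mathrm{ES}_{1/L}\square(\rho_g\square\rho_h)$$

is a distortion risk measure for each partner $h$. This contradicts Step 1 for $\tilde g$.

**Step 3: $g$ is affine on $[a_0,\tau(g)]$.** If not, there is $w\in(a_0,\tau(g))$ with $g'_-(w)<g'_+(a_0)\leqslant\infty$. Take $b=1/4$ and $0<\theta<g(w+b)-g(w)$. For small $e>0$, (16) gives

$$k(w+b-e)=\theta+g(w-e),\qquad k(a_0+e)\geqslant\min\{g(a_0+e),\theta\}.$$

Now (5), with $(w_-,w_+,v_-,v_+)=(a_0,w,0,b)$, yields

$$\min\{g(a_0+e),\theta\}\leqslant g(w)-g(w-e).$$

Dividing by $e$ and letting $e\downarrow0$ gives $g'_+(a_0)\leqslant g'_-(w)$, a contradiction.

By Steps 2 and 3, $g=\psi_{a_0,\tau(g)-a_0}$. ∎

## 7 Concluding remarks

Formula (2) extends from uniform weights on quantile levels to all unimodal weights, and unimodality is forced once all tail levels and all coherent distortion partners are allowed. Within the unimodal class, RVaR is singled out by working against every distortion partner. The sum and the maximum of tail parameters are the two ends of the $\ell_p$ scale.

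Some cases are not treated. Left-continuity excludes right quantiles, for which Liu et al. (2022, Proposition 1) show that optimal allocations can fail to exist. We also do not classify the individual non-unimodal pairs that satisfy (3), or the stable generators that are not distortion risk measures.

## A Proofs of the lemmas and the corollary

*Proof of Lemma 1.* (a) In any split $w+v=1$, either $w>\tau(g)$ or $v>\tau(h)$. Hence $k(1)=1$.

Let $Y+Z=X\geqslant0$, and put $y=\mathrm{VaR}_{\tau(g)}(Y)$ and $z=\mathrm{VaR}_{\tau(h)}(Z)$. The event $\{Y\leqslant y,Z\leqslant z\}$ has positive probability, so $y+z\geqslant0$. After a cash transfer, we may assume that $y,z\geqslant0$. Then $\rho_g(Y)=\rho_g(Y_+)$ and $\rho_h(Z)=\rho_h(Z_+)$. Since $Y_++Z_+\geqslant X$, reducing $Y_+$ and $Z_+$ proportionally gives a nonnegative allocation that costs no more.

(b) If $Y+Z=\mathbb 1_A$ with $Y,Z\geqslant0$, then $S_Y(x)+S_Z(1-x)=\mathbb P(A)$ for almost every $x\in(0,1)$. Integration gives $\rho_g(Y)+\rho_h(Z)\geqslant k(\mathbb P(A))$, and a partition of $A$ attains this value. A comonotonic additive monetary risk measure is the Choquet integral of its values on indicators (Schmeidler (1986)), which proves (b).

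(c) Let $(Y,Z)$ take the values $(2,0)$, $(0,2)$, $(1,1)$, $(1,0)$ and $(0,1)$ with respective probabilities $w_-$, $v_-$, $e$, $w_+-w_--e$ and $v_+-v_--e$. Let it vanish otherwise. Then (5) is the inequality $\rho_k(Y+Z)\leqslant\rho_g(Y)+\rho_h(Z)$. ∎

*Proof of Lemma 2.* If $\mathbb P(A)\leqslant\alpha$, the objective in (6) is at least

$$\int_0^m\beta\,\mathrm dy+\int_m^\infty(S_Y(y)-\alpha)_+\,\mathrm dy\geqslant R_{\alpha,\beta}(Y).$$

Equality holds for $A=\{V_Y<\alpha\}$ and $m=\inf\{y\geqslant0:S_Y(y)\leqslant\alpha+\beta\}$. For (7), take optimal pairs $(m_j,A_j)$ for the $X_j$, and use $m=\sum_jm_j$ and $A=\bigcup_jA_j$. ∎

*Proof of Lemma 3.* Suppose that a split has $u_i>a_i$ and $u_j>a_j$ with $i\neq j$. The function $t\mapsto h_i(u_i+t)+h_j(u_j-t)$ is concave on $[a_i-u_i,u_j-a_j]$, so it is minimized at an endpoint. Hence every $u$ has an optimal split in which at most one component exceeds its mode. Call such a split *reduced*.

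*The convex part.* Left-continuity gives $h(d)=G(d)$. Suppose that $h(u)<G(u)$ for some $u<d$. A reduced optimal split of $u$ then has a component $u_i=v>a_i$. Let $G_{-i}$ be defined like $G$, but without agent $i$, and put $v'=\pi_i(d)<v$. Then

$$h(u)=h_i(v)+G_{-i}(u-v),\qquad G(d)=h_i(v')+G_{-i}(d-v').$$

The points $d-v$ and $u-v'$ lie between $u-v$ and $d-v'$, and the two pairs have the same sum. By convexity of $G_{-i}$,

$$h(d)+G(u)\leqslant h_i(v)+G_{-i}(d-v)+h_i(v')+G_{-i}(u-v')\leqslant h(u)+G(d).$$

This is a contradiction. So $h=G$ on $[0,d]$, and (8) is optimal there with $r(u)=u$.

*The concave part.* Let $u>d$. A reduced optimal split has exactly one component $u_i>a_i$. Let $\lambda\geqslant0$ be a supergradient at $u_i$ of $h_i$ on $[a_i,\infty)$. Changing only this component gives

$$h(u+t)\leqslant h(u)+\lambda t\quad\text{for small }|t|.$$

This implies that $h$ is concave on $(d,\infty)$. Otherwise, for some chord $\ell$, the lower semicontinuous function $h-\ell$ has a negative minimum between the endpoints of the chord. At its largest minimizer, the last display forces $h-\ell$ to be locally constant, which is impossible. Since $h(d)\leqslant h(d+)$, concavity extends to $[d,\infty)$, and $\lambda$ is a supergradient of $h$ at $u$.

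*The splits.* For $j\neq i$, moving a small amount $t$ of either sign from component $i$ to component $j$ changes the cost by at most $h_j(u_j+t)-h_j(u_j)-\lambda t$. Therefore $u_j$ is a local, and hence a global, minimizer of $h_j(x)-\lambda x$ on $[0,a_j]$. Lower each such $u_j$ to $s_j(\lambda)$, and add the differences to $u_i$. By the supergradient inequality, the cost does not increase. The resulting split is (8) with $r(u)=s(\lambda)$.

It remains to check that $s(\lambda)\leqslant d$. If not, then $s_j(\lambda)>\pi_j(d)$ for some $j$. For small $t>0$, it follows that

$$h(d+t)-h(d)\leqslant h_j(\pi_j(d)+t)-h_j(\pi_j(d))<\lambda t.$$

This contradicts concavity on $[d,\infty)$, since $\lambda$ is a supergradient at $u>d$.

Supergradients decrease with $u$, so $r$ is decreasing on $(d,\infty)$. Taking for $i(u)$ the smallest index that makes (8) optimal gives a Borel map. ∎

*Proof of Corollary 1.* By Theorem 1, the required number is $\tau(h)$, which is the stated supremum. Every admissible vector has $u_j\leqslant\tau_j$. If the supremum is $\sum_j\tau_j$, left-continuity therefore gives $\sum_jh_j(\tau_j)\leqslant1$.

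Conversely, a unimodal $h_j\in\mathcal H$ cannot be constant on an interval at a level in $(0,1)$. So if $h_j(\tau_j)>0$, then $h_j(u)<h_j(\tau_j)$ for all $u<\tau_j$. When $\sum_jh_j(\tau_j)\leqslant1$, the vectors $(1-\delta)(\tau_1,\dots,\tau_n)$ are thus admissible for all $\delta\in(0,1)$. Finally, a continuous $h_j$ has $h_j(\tau_j)=1$. ∎
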